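# How Many Truths Can Be Learned? or Countability and Rational Learning with Correlated Types

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a repeated game with finite action sets, perfect monitoring and two or more players. Nyarko (1998) showed that if types are independent and choose pure strategies, then the absolute continuity assumption of Kalai and Lehrer (1993) confines play to countably many paths. I determine exactly which joint distributions of types have this property. They are those under which the players cannot, with positive probability, all compute the same nonatomic random variable. For these distributions, and for no others, the result extends to mixed strategies: one fixed measure dominates the play of almost every vector of types. With pure strategies, one-period-ahead prediction can replace absolute continuity, and for an arbitrary distribution of types I obtain the sharp bound on the nonatomic part of play. The condition on types has a spectral characterization, and obeys explicit zero-one laws for Gaussian types and for sequences of independent finite signals. Under this condition, a game which satisfies the Kalai–Lehrer assumption does so in every equivalent formulation if and only if its play is countable.

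JEL Classification Numbers: C72, C73, D82, D83.

Keywords: Bayesian learning, correlated types, common information, merging, repeated games.

## 1. Introduction

The assumption that players can learn the truth limits how many truths there can be. Suppose each type of each player chooses a pure strategy. The absolute continuity assumption of Kalai and Lehrer (1993), imposed at almost every vector of types and called (KL-T), then says that every player gives positive probability to the path that is actually played. A single type can do this for only countably many paths. There may, however, be a continuum of types, each with a list of her own.

Nyarko (1998, Proposition 6.4) proved that with independent types one countable list serves for everybody. He also recorded two limits to this result. It fails if two players observe the same continuous variable, and with mixed strategies (KL-T) is compatible with uncountably many types. This leaves two questions. How much correlation can the result bear? And what is left of it when types randomize?

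This paper answers both. To each distribution π of types I attach a number κ(π) in [0,1]. It is the total probability of the events on which all the players can compute, each from her own type, one and the same nonatomic random variable. For repeated games with finite action sets and perfect monitoring, the results are as follows.

**(i) Pure strategies.** If players learn to predict the next period's play, the nonatomic part of the distribution of play has mass at most κ(π). No smaller bound is valid, even under (KL-T) and even in equilibria of the repeated prisoner's dilemma with patient players. So Nyarko's conclusion holds for all games on π exactly when κ(π)=0.

**(ii) Mixed strategies.** The same condition is necessary and sufficient for (KL-T) always to imply that one measure dominates the play of almost all vectors of types. Finitely many types per player then reproduce the infinite-horizon play up to an arbitrarily small average error in total variation.

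**(iii) The condition.** κ(π)=0 if and only if every non-null event contains a non-null event on which the players' information has a spectral gap. For Gaussian types, and for types made of independent finite signals, κ is 0 or 1, and I give the exact criterion.

**(iv) Reformulations.** Nyarko's axiom TIGER asks that a property not depend on how much of a player's private randomization is written into her type. He showed by example that (KL-T) and prediction violate it. When κ(π)=0, I identify all the examples: either property, if it holds, is lost in some equivalent formulation if and only if play is not countable.

Section 2 gives an example and Section 3 discusses earlier work. Section 4 sets out the model. Section 5 studies κ, and Section 6 contains the results on learning, of which Proposition 6.1 is the main one. Section 7 concludes. Computations for the examples are in Appendix A and the proofs are in Appendix B.

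## 2. An Example to Fix Ideas

**Example 2.1.** Player 1's type is an infinite sequence of fair coin tosses. Player 2's type is a copy of it in which toss k is reversed with probability ε_k ≤ 1/2, independently across k. Consider four cases.

**F1:** ε_k = 1/2. Types are independent, and Nyarko's result applies.

**F2:** ε_k = 0. Let each player announce her n-th toss at date n. Each knows the whole path in advance, and play is nonatomic. This is the counterexample in Nyarko's footnote 9.

**F3:** ε_k = 1/100. The types are close to each other, and their distribution is singular with respect to the product of its marginals. Nevertheless κ=0. Whatever the beliefs and the pure strategies, (KL-T) forces play to be countable.

**F4:** ε_k = 1/(k+1). The types differ in infinitely many places, and each player's conditional distribution over the other's type is nonatomic. Let each player announce toss number 2^n at date n, and let beliefs be Bayesian. The announcements differ at only finitely many dates. Each player therefore faces countably many possible paths, so (KL-T) holds. Yet play is nonatomic. Here κ=1.

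Now return to F1, and let each player choose her first action at date n with probability 1/2+Δ_n or 1/2−Δ_n according to her n-th toss, where 0<Δ_n≤1/4. If ΣΔ_n²<∞, then (KL-T) holds with Bayesian beliefs, as in Nyarko's Example 8.2. Neither the types nor the plays are countable. But the play of every vector of types is absolutely continuous with respect to fair coin tossing. This is the form in which countability survives randomization.

## 3. Comments and Related Literature

The closest result is Nyarko's Proposition 6.4. Its conclusion about the true distribution of play is the case of a product π in the implication (i)⇒(ii) of Proposition 6.1 below. His statement also mentions the players' subjective distributions. I make no claim about those, since a belief can put half its weight on the true path and spread the rest nonatomically without violating (KL-T).

Much is known about what a *single* forecaster can learn. The counting of predictable pure paths is familiar from the discussion around Nachbar (1997). Ryabko (2011) characterizes the classes of measures that can be predicted in total variation by a separability condition. Noguchi (2015) characterizes the classes with which one prior weakly merges. Miller and Sanchirico (1999) examine the strength of absolute continuity. Jackson, Kalai and Smorodinsky (1999) and Al-Najjar and Shmaya (2014) ask which representations of one process are learnable. With correlated types there is instead a continuum of forecasters, and each need only be right about the opponents she meets. The issue here is whether they can be replaced by one.

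Variables that several observers can compute go back to Gács and Körner (1973) and Witsenhausen (1975). For two players, the shared events of Section 5 are essentially the continuously distributed informational commonalities of Stinchcombe (2011), who studies discontinuities of expected payoffs. Claims 2 and 3 in Appendix B are many-player forms of Witsenhausen's arguments. Claim 4 combines the level-set proof of Cheeger's inequality (see Lawler and Sokal (1988)) with a maximality argument of the kind used for group actions by Li, Vigolo and Zhang (2020).

For mixed strategies I use correlated sampling (Kleinberg and Tardos (2002), Angel and Spinka (2019)). Barak, Braverman, Chen and Rao (2013) use such sampling to simulate a conversation with few corrections. Here it is applied to long blocks of dates, chosen so that only finitely many corrections are ever needed. The equilibrium in Proposition 6.3 keeps promised payoffs near a target, as in Fudenberg and Maskin (1991), and is belief-free in the spirit of Hörner and Lovo (2009).

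## 4. The Repeated Game

The players are i=1,…,m, with m≥2. Player i has a finite set A_i of at least two actions, and A=∏A_i. Let H be the set of finite histories and Z=A^∞ the set of play paths. For z∈Z, z_n is the date-n profile and z(n) is the history through date n. Past actions are observed by all. The norm ‖p−q‖=sup_E|p(E)−q(E)| is total variation.

Player i's type τ_i lies in a complete separable metric space T_i. The vector τ∈T=∏T_i has an arbitrary Borel distribution π. Type τ_i has a behavior strategy and a belief about the others,

$$f_i(\tau_i):H\to\mathcal P(A_i),\qquad b_i(\tau_i):H\to\mathcal P(A_{-i}),$$

both Borel in τ_i. Her *forecast* at h is q_i(τ_i)(h)=f_i(τ_i)(h)⊗b_i(τ_i)(h). The true distribution of the next profile is f(τ)(h)=⊗_j f_j(τ_j)(h).

A *game on* (T,π) is a collection g of such strategies and beliefs. Payoffs will matter only in Proposition 6.3. Beliefs are *Bayesian* if b_i(τ_i) is the behavior representation of the mixture of the others' strategies under π(·|τ_i). This is not assumed unless stated.

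Let P_τ and Q^i_{τ_i} be the distributions on Z generated by f(τ) and q_i(τ_i). An extra subscript h denotes the distribution generated from history h onward. Put

$$\mu(d\tau,dz)=\pi(d\tau)P_\tau(dz),\qquad P=\int P_\tau\,\pi(d\tau),\qquad \bar P^{\,i}_{\tau_i}=\int P_\tau\,\pi(d\tau\mid\tau_i).$$

**Definition 4.1.** A game is *comprehensive* if almost every type chooses a pure strategy. Its *nonatomic mass* is na(g)=1−Σ_z P({z}), and its *play is countable* if na(g)=0. It is *dominated* if P_τ≪P for almost every τ, or equivalently if μ≪π⊗P.

A comprehensive game is dominated exactly when its play is countable.

**Definition 4.2.** A game obeys

* *(KL-T)* if P_τ≪Q^i_{τ_i} for every i and almost every τ;
* *(GGH)* if $\bar P^{\,i}_{\tau_i}\ll Q^i_{\tau_i}$ for every i and almost every τ_i;
* *merging* if μ(M)=1, where M={(τ,z): ‖P_{τ,z(n)}−Q^i_{τ_i,z(n)}‖→0 for every i};
* *prediction* if ‖f(τ)(z(n))−q_i(τ_i)(z(n))‖→0 for every i, μ-almost surely.

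The first two are Nyarko's ex post and ex ante absolute continuity conditions. Prediction is the one-period part of the requirement of Nachbar (1997).

Blackwell and Dubins (1962) show that if R≪Q on Z, then ‖R(·|z(n))−Q(·|z(n))‖→0 R-almost surely. So (KL-T) implies merging, which in turn implies prediction. In a comprehensive game, prediction implies μ(G)=1, where

$$G=\{(\tau,z):\ q_i(\tau_i)(z(n))(z_{n+1})>1/2\text{ for every }i\text{ and all large }n\}.$$

## 5. Shared Events and Type-Reformulations

### 5.1. Shared events

**Definition 5.1.** A Borel set E⊆T is *shared* if there are Borel maps α_i:T_i→{0,1}^∞ such that

$$\alpha_1(\tau_1)=\dots=\alpha_m(\tau_m)\ \text{ on }E,\qquad \pi(E\cap\{\alpha_1=c\})=0\ \text{ for every }c.$$

Let K be a countable union of shared events with the largest possible probability, and put κ(π)=π(K).

The maximum is attained by taking the union of a maximizing sequence. Every shared event lies in K up to a null set, so K is essentially unique. Any complete separable metric space may serve as the range of the α_i, since it has a Borel embedding in {0,1}^∞. Note that no player need know that a shared event has occurred.

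For a probability σ on T, let gap(σ) be the largest γ∈[0,1] such that

$$\gamma\operatorname{Var}_\sigma(F)\le\sum_i\mathbb E_\sigma\big(F-\mathbb E_\sigma[F\mid\tau_i]\big)^2\qquad\text{for all }F\in L^2(\sigma).$$

A positive gap says that a quantity which every player can estimate well is nearly constant. With two players the gap is one minus the maximal correlation of the types.

**Proposition 5.1.** κ(π)=0 if and only if every event of positive probability contains an event E′ of positive probability with gap(π(·|E′))>0.

The passage to sub-events is needed in both directions; see Example 8.3.

For some standard information structures the criterion can be made explicit. A *cut* β assigns to each player a Borel function β_i of her own information with values in {0,1}. Given σ, let p_0(β) and p_1(β) be the probabilities that all the β_i equal 0 and that all equal 1. Let e(β)=1−p_0(β)−p_1(β) be the probability of disagreement. When each player's information takes finitely many values, define for λ>0

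$$c_\lambda(\sigma)=\max_\beta\big[\min\{p_0(\beta),p_1(\beta)\}-\lambda e(\beta)\big]\ \ge 0.$$

**Proposition 5.2.**

**(a)** If the joint distribution of some two players' types is absolutely continuous with respect to the product of its marginals, then κ=0.

**(b)** Let τ_i=(x_{i,1},x_{i,2},…), where each signal takes finitely many values. Suppose the profiles (x_{1,k},…,x_{m,k}) are independent across k, with distributions σ_k. If Σ_k c_λ(σ_k)<∞ for some λ>0, then κ=0. Otherwise κ=1.

**(c)** Let the types be finite or infinite sequences of centered jointly Gaussian variables, not all constant. Put

$$r=\sup\frac{\operatorname{Var}(\xi_1+\dots+\xi_m)}{\operatorname{Var}\xi_1+\dots+\operatorname{Var}\xi_m}\in[1,m],$$

where ξ_i ranges over the finite linear combinations of player i's coordinates and the denominator is positive. If r<m, then κ=0. If r=m, then κ=1.

Part (a) is Nyarko's argument, and covers the information structures of Milgrom and Weber (1985). Parts (b) and (c) reach distributions that are singular with respect to the product of their marginals.

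### 5.2. Reformulations

The next definition carries Nyarko's refinements over to correlated types. What is added to a type is the outcome of a private randomization.

**Definition 5.2.** A game g′ is a *refinement* of g if:

1. T′_i=T_i×Γ_i, and π′(dτ,dγ)=π(dτ)∏_iζ_i(dγ_i|τ_i) for some kernels ζ_i;
2. type (τ_i,γ_i) has the payoffs and the belief b_i(τ_i) of type τ_i;
3. the ζ_i(·|τ_i)-mixture of the strategies f′_i(τ_i,γ_i) is realization equivalent to f_i(τ_i).

Two games are *equivalent* if they are joined by a finite chain of refinements and their inverses.

A refinement leaves the distribution of (τ,z) unchanged, and so leaves na(g) unchanged. Every game has a comprehensive refinement: let γ_i contain one independent uniform variable for each history, and use it to select the action there.

**Proposition 5.3.** Equivalent games have the same κ.

So the condition κ=0 itself obeys TIGER.

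## 6. Rational Learning with Correlated Types

### 6.1. Countability and domination

**Proposition 6.1 (Main result).** For any (T,π) the following are equivalent.

(i) κ(π)=0.

(ii) Every comprehensive game on (T,π) that obeys (KL-T) has countable play.

(iii) Every comprehensive game on (T,π) that obeys prediction has countable play.

(iv) Every game on (T,π) that obeys (KL-T) is dominated.

(v) Every game on (T,π) that obeys merging is dominated.

This follows from two more precise statements. The first holds path by path, so it also applies when learning has probability less than one.

**Proposition 6.2.** In any game:

**(a)** P({z})>0 for μ-almost every (τ,z)∈G with τ∉K. In particular, a comprehensive game that obeys prediction has na(g)≤κ(π).

**(b)** The restriction of μ to {(τ,z)∈M: τ∉K} is absolutely continuous with respect to π⊗P. In particular, merging implies P_τ≪P for almost every τ∉K.

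**Proposition 6.3 (Sharpness).**

**(a)** For every (T,π) and ε>0 there is a comprehensive game with Bayesian beliefs that obeys (KL-T) and has na(g)≥κ(π)−ε.

**(b)** Let u:A→ℝ^m be stage payoffs that do not depend on types. Suppose some v in the interior of the convex hull of u(A) satisfies $v_i>\underline v_i:=\min_{a_{-i}}\max_{a_i}u_i(a)$ for every i. Then there is δ_0<1, depending only on u, such that for every common discount factor δ∈(δ_0,1) the game in (a) can be chosen with every type's strategy optimal given her belief.

### 6.2. What ex post absolute continuity adds

**Proposition 6.4.**

**(a)** Suppose κ(π)=0. A game obeys (KL-T) if and only if it obeys (GGH) and is dominated.

**(b)** In a dominated game, for every ε>0 there are finite Borel partitions of the T_i, and a distribution R_c on Z for each vector c of cells, such that ∫‖P_τ−R_{c(τ)}‖dπ<ε. Here c(τ) is the vector of cells containing τ.

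Domination makes no reference to beliefs. So when κ=0 and a game is not dominated, no choice of beliefs can deliver (KL-T).

### 6.3. When the formulation does not matter

**Proposition 6.5.** Fix one of the three properties (KL-T), merging and prediction, and let g have it.

**(a)** If play is countable, every game equivalent to g has the property.

**(b)** If na(g)>κ(π), every comprehensive game equivalent to g violates all three properties.

In particular, when κ(π)=0, the property holds in all games equivalent to g if and only if play is countable.

Nyarko's Propositions 6.2(c) and 6.8 rest on an example from matching pennies. Proposition 6.5 shows that, with independent types or under any π with κ=0, the loss of (KL-T) and of prediction seen there occurs whenever play has a nonatomic part.

## 7. Conclusion

The countability forced by rational learning does not depend on independence. It requires only that the players have no continuum of information in common, even on an event that none of them can recognize. The same requirement governs mixed strategies, with domination in place of countability.

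The results use finite action sets and publicly observed play. They describe what the learning assumptions imply about the variety of true behavior, and do not address convergence to Nash equilibrium with correlated types. Proposition 6.5 does not decide the case 0<na(g)≤κ(π).

## 8. Appendix A: Examples

**Example 8.1 (Computing κ).** In Example 2.1, a cut with min{p_0,p_1}>0 has each player report either her toss or its opposite. Hence

$$c_\lambda(\sigma_k)=\max\{0,\ (1-\varepsilon_k)/2-\lambda\varepsilon_k\}.$$

By Proposition 5.2(b), κ=0 if liminf ε_k>0, and κ=1 otherwise.

For identically distributed finite signals, κ=0 exactly when c_λ(σ_1)=0 for some λ. There are finitely many cuts, so this says that no cut has e=0 and min{p_0,p_1}>0. That is, a single draw has no common knowledge event of probability strictly between 0 and 1.

**Example 8.2 (Mixed strategies).** Use the strategies 1/2±Δ_n of Section 2, with arbitrary ε_n and Bayesian beliefs. The distributions P_τ, Q^i_{τ_i} and P are products over dates, and each factor gives every profile probability at least 1/16. By Kakutani (1948), two such products are equivalent if the squared distances between their factors are summable, and singular otherwise.

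Code the n-th tosses as x_n,y_n∈{−1,1}. Player 1's squared forecast error is Δ_n²(y_n−(1−2ε_n)x_n)². These terms are independent and bounded, with means 4ε_n(1−ε_n)Δ_n². The same is true for player 2. The distance between the date-n factors of P_τ and P lies between Δ_n and 4Δ_n. Therefore

$$\text{(KL-T)}\iff\sum\varepsilon_n\Delta_n^2<\infty,\qquad\text{domination}\iff\sum\Delta_n^2<\infty.$$

The first condition implies the second for all sequences (Δ_n) exactly when liminf ε_n>0, in agreement with Proposition 6.1.

**Example 8.3 (Intermediate values).** Let π put weight t∈(0,1) uniformly on the diagonal of [0,1]² and weight 1−t uniformly on the square. The diagonal is shared. By Proposition 5.2(a), a shared event is null off the diagonal. So κ=t, although gap(π)=1−t>0. On the other hand, two players who see the same single coin toss have gap zero and κ=0.

## 9. Appendix B: Proofs

I begin with four claims.

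**Claim 1.** For each i let (α_{i,k})_k be a countable family of Borel maps from T_i into a fixed complete separable metric space. Fix a player j. Let D be the countable set of points that are atoms of the distribution of some α_{j,k}. Then for almost every τ∉K, any point that belongs to all m lists {α_{i,k}(τ_i)}_k belongs to D.

*Proof.* For each (k_1,…,k_m), the event {α_{1,k_1}=…=α_{m,k_m}∉D} is shared, and so lies in K up to a null set. There are countably many such events. //

**Claim 2.** If E is shared under σ and σ(E)=1−t≥1/2, then gap(σ)≤6mt.

*Proof.* Let the α_i be as in Definition 5.1. By nonatomicity there is a Borel set S with σ(E∩{α_1∈S})=σ(E)/2. The function F=1_S(α_1) has mean in [1/4,3/4], so its variance is at least 3/16. For each i,

$$\mathbb E(F-\mathbb E[F\mid\tau_i])^2\le\mathbb E(F-1_S(\alpha_i))^2\le t.$$

Hence gap(σ)≤16mt/3. //

**Claim 3.** For independent finite signals, gap(⊗_kσ_k)≥inf_k gap(σ_k).

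*Proof.* Let Π_{i,k} be conditional expectation given x_{i,k}, acting on L²(σ_k). The mean-zero functions of τ are the orthogonal sum, over finite nonempty sets J, of the spaces ⊗_{k∈J}L²_0(σ_k), where L²_0 denotes mean zero. Conditional expectation Π_i given τ_i preserves each such space and acts on it as ⊗_{k∈J}Π_{i,k}. For any k∈J this projection is at most Π_{i,k}⊗Id. So on that space Σ_i(Id−Π_i)≥gap(σ_k)·Id. //

For a cut β write s(β)=1−p_0(β)=p_1(β)+e(β). This is the probability that some β_i equals 1.

**Claim 4.** Let σ be a probability on T and let 0<η≤1/4. There is a cut β with s(β)≤3/4 and e(β)≤ηs(β) such that

$$s(\beta)>1/4\qquad\text{or}\qquad\operatorname{gap}\big(\sigma(\cdot\mid\text{all }\beta_i=0)\big)\ge(\eta/12)^2.\tag{1}$$

*Proof.* Call a cut admissible if s≤3/4 and e≤ηs. The zero cut is admissible, and so is the limit of an increasing sequence of admissible cuts. Starting from the zero cut, choose an admissible β^{n+1}≥β^n whose s is within 2^{-n} of the supremum over admissible cuts above β^n. The limit β is admissible, and no admissible cut above β has a larger s.

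Suppose (1) fails. Put σ′=σ(·|all β_i=0) and d=η/12, and compute norms under σ′. There is an F of variance 1 with Σ_i‖F−F_i‖_2²<d², where F_i=E_{σ′}[F|τ_i]. Add a constant to F so that 0 is a median of F_1. Since ‖F_1‖_2≥1−d≥1/2, we may assume, changing sign if necessary, that ‖F_1^+‖_2²≥1/8.

Let U=max_iF_i and V=min_iF_i. Then ‖U−V‖_2≤2d and ‖U^+‖_2²≥1/8. For t>0 define a cut by χ^t_i=1{F_i>√t}, and let s′(t) and e′(t) be its values of s and e under σ′. We have ∫_0^∞s′(t)dt=‖U^+‖_2², while

$$\int_0^\infty e'(t)\,dt=\mathbb E\big[(U^+)^2-(V^+)^2\big]\le2\|U^+\|_2\|U-V\|_2\le4\sqrt8\,d\,\|U^+\|_2^2<\eta\|U^+\|_2^2.$$

So e′(t)<ηs′(t) for some t, and in particular s′(t)>0. Also s′(t)−e′(t)≤σ′(F_1>0)≤1/2, which gives s′(t)≤2/3.

Let β* be the coordinatewise maximum of β and χ^t. Under σ,

$$s(\beta^*)=s(\beta)+(1-s(\beta))s'(t),\qquad e(\beta^*)\le e(\beta)+(1-s(\beta))e'(t).$$

Since s(β)≤1/4, we get s(β)<s(β*)≤3/4 and e(β*)≤ηs(β*). This contradicts the choice of β. //

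**Proof of Proposition 5.1.** If κ>0, there is a shared event of positive probability. Conditional on any non-null subset of it, the event is still shared and has probability one. The gap is then zero by Claim 2.

Conversely, suppose π(E)>0 and the gap is zero conditional on every non-null subset of E. I define non-null events E_w and cuts β^w, indexed by finite binary words w. Put E_∅=E. Given E_w with w of length n, apply Claim 4 to π(·|E_w) with η_n=2^{-n-2}, and call the cut β^w. The second alternative in (1) is excluded, so 1/4<s(β^w)≤3/4.

For a=0,1, let E_{wa} be the part of E_w on which all the β^w_i equal a. Conditional on E_w, both parts have positive probability, each has probability at most 3/4, and together they have probability at least 1−η_n.

Define α_i(τ_i) one digit at a time: if the digits so far form the word w, the next digit is β^w_i(τ_i). Let E_∞=∩_n∪_{|w|=n}E_w. The α_i agree on E_∞, and π(E_∞)≥π(E)∏(1−η_n)>0. The part of E_∞ on which the common value begins with w lies in E_w, and so has probability at most (3/4)^{|w|}. Hence E_∞ is shared and κ>0. ■

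**Proof of Proposition 5.2.** **(a)** Let the two players be 1 and 2, and let E be shared. Let D be the set of atoms of α_2. By Fubini's theorem {α_1=α_2∉D} is null under the product of the marginals, hence under π. The event E∩{α_2∈D} is null because E is shared. So π(E)=0.

**(b)** Suppose the series diverges for every λ. Fix ε>0 and put λ_j=2^{j+1}/ε for j≥1. For a cut attaining c_{λ_j}(σ_k), write a_k=min{p_0,p_1}. Then c_{λ_j}(σ_k)≤a_k≤1/2, and the cut has e≤a_k/λ_j. We can therefore choose successive disjoint finite sets J_j of indices, using λ_j on J_j, with 1≤Σ_{k∈J_j}a_k≤2.

Let α_i list player i's values of all the chosen cuts. The lists disagree with probability at most Σ_j2/λ_j=ε. They all equal a given sequence with probability at most ∏_k(1−a_k)=0. So κ≥1−ε.

Now suppose the series converges for some λ. Apply Claim 4 to each σ_k with η=min{1/4,1/(6λ)}, and let s_k be the resulting value of s. That cut has p_1≥3s_k/4 and p_0≥s_k/3. Hence

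$$c_\lambda(\sigma_k)\ge s_k/3-\lambda\eta s_k\ge s_k/6,$$

and Σs_k<∞.

Let W_k be the event that all players' values of the k-th cut are 0. Suppose E is shared and π(E)>0. By the Borel–Cantelli lemma we can choose N so that s_k≤1/4 for k≥N and E meets W=∩_{k≥N}W_k with positive probability. The measure π(·|W) is a product. By (1), its factors from N onward have gap at least (η/12)².

By Lévy's zero-one law, we can condition further on a non-null realization of the first n≥N signal profiles so as to make the probability of E as close to 1 as we wish. The event E remains shared. The conditional measure has gap at least (η/12)² by Claim 3, since a point mass has gap 1. This contradicts Claim 2.

**(c)** I use Theorem 1(i) of Chen, Dafnis and Paouris (2015). If X_1,…,X_m are centered jointly Gaussian finite-dimensional vectors whose covariance matrix satisfies Σ≤r·diag(Σ_11,…,Σ_mm), then

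$$\mathbb E\prod_i\varphi_i(X_i)\le\prod_i\big(\mathbb E\,\varphi_i(X_i)^r\big)^{1/r}$$

for nonnegative measurable φ_i. The hypothesis holds by the definition of r. So π(∏B_i)≤∏π(τ_i∈B_i)^{1/r} for sets B_i depending on finitely many coordinates, and by approximation for all Borel B_i.

Let r<m and let E be shared. Let D be the set of all atoms of the α_i. Off D, the sum of the distributions of the α_i is nonatomic, with mass at most m. Partition the complement of D into N sets S_j, each of mass at most m/N. Then

$$\pi(E)\le\sum_j\pi(\alpha_i\in S_j\text{ for all }i)\le N(m/N)^{m/r}\longrightarrow0.$$

Let r=m. The identity

$$m\sum_i\operatorname{Var}\xi_i-\operatorname{Var}\sum_i\xi_i=\sum_{i<j}\operatorname{Var}(\xi_i-\xi_j)$$

shows that we can have Var ξ_1=1 with every Var(ξ_i−ξ_1) as small as we wish. For each k≥1, divide the line into 2^k intervals of equal standard normal probability. Choose such ξ^k_i so that they all fall in the same interval with probability at least 1−ε2^{-k}. Let α_i list the intervals containing ξ^1_i, ξ^2_i,…. The lists agree with probability at least 1−ε, and α_1 has no atoms. So κ=1. ■

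**Proof of Proposition 5.3.** Let g′ refine g. If E is shared under π, then E×Γ is shared under π′. It remains to show that an event E′ shared under π′, by maps α_i, lies in K×Γ up to a null set.

Represent γ_i as a Borel function of (τ_i,ξ_i), where the ξ_i are uniform and independent of each other and of τ. Then α_i(τ_i,γ_i) becomes a function Y_i(τ_i,ξ_i). Put

$$\psi(c,\xi_2)=\pi\{\tau:\ Y_2(\tau_2,\xi_2)=c\}.$$

Apply Claim 1 for each fixed ξ, with j=2. It shows that ψ(Y_1,ξ_2)>0 almost surely on E′∩{τ∉K}.

Let D′ be the set of atoms of the unconditional distribution of Y_2. If c∉D′, then ψ(c,ξ_2)=0 for almost every ξ_2. Since Y_1 is independent of ξ_2, it follows that Y_1∈D′ almost surely on E′∩{τ∉K}. But E′ is shared and D′ is countable, so this event is null. ■

**Proof of Proposition 6.1.** By Proposition 6.2, (i) implies (iii) and (v). Since (KL-T) implies merging and prediction, (iii) implies (ii) and (v) implies (iv). A dominated comprehensive game has countable play, so (iv) implies (ii). By Proposition 6.3(a), (ii) implies (i). ■

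**Proof of Proposition 6.2.** **(a)** Fix an order on A. For h∈H, let α_{i,h}(τ_i) be the path that begins with h and thereafter always takes the first profile to which q_i(τ_i) gives maximal probability. If (τ,z)∈G, then z=α_{i,z(n)}(τ_i) for every i and all large n.

By Claim 1 there is a countable set D that contains z for almost every (τ,z)∈G with τ∉K. The points of D that are not atoms of P have total probability zero. This proves (a).

**(b)** The plan is to generate play from τ and an auxiliary variable ω in such a way that, for fixed ω, the path lies in a countable list known to each player.

*Step 1: a coupling.* Let B be a finite ordered set and let (ω_w)_{w∈B} be independent exponential variables of mean 1. For p∈𝒫(B), let S(p) be the first minimizer of ω_w/p(w), where division by zero gives +∞. Then S(p) has distribution p. If p(w)q(w)>0, integration over ω_w gives

$$\Pr(S(p)=S(q)=w)=\Big(\sum_{y\in B}\max\Big\{\frac{p(y)}{p(w)},\frac{q(y)}{q(w)}\Big\}\Big)^{-1}\ge\frac{\min\{p(w),q(w)\}}{1+\|p-q\|}.$$

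Summing over w,

$$\Pr(S(p)\ne S(q))\le2\|p-q\|.\tag{2}$$

This is the coupling in Proposition 5 of Angel and Spinka (2019).

*Step 2: blocks.* Put d_n(τ,z)=max_i‖P_{τ,z(n)}−Q^i_{τ_i,z(n)}‖. It tends to zero on M. So there are dates 0=n_0<n_1<… with

$$\mu\big(M\cap\{d_{n_k}>2^{-k}\}\big)\le2^{-k}\qquad(k\ge1).\tag{3}$$

Block k consists of dates n_k+1,…,n_{k+1}. For each k take an independent copy S_k of the device in Step 1, on the set A^{n_{k+1}−n_k}. Let ω collect all the exponential variables, and draw it independently of τ.

Define a path X(τ,ω) recursively. If its first n_k entries form the history h, its next block is S_k(p), where p is the distribution of that block under P_{τ,h}. The pair (τ,X) has distribution μ.

For each k and each h of length n_k, define α_{i,h}(τ_i,ω) to be the path that begins with h and then follows the same recursion, with Q^i_{τ_i} in place of P_τ. All these maps are Borel.

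*Step 3: finitely many errors.* Say that an error occurs in block k if, at the history X(n_k), the device S_k returns different blocks for the true distribution and for some player's forecast. The device S_k is independent of (τ,X(n_k)), and this pair determines d_{n_k}. By (2) and (3),

$$\Pr\big((\tau,X)\in M\text{ and an error occurs in block }k\big)\le(1+2m)2^{-k}.$$

By the Borel–Cantelli lemma, almost surely on {(τ,X)∈M} there is a k from which onward no error occurs. With h=X(n_k), induction over the blocks then gives

$$X(\tau,\omega)=\alpha_{i,h}(\tau_i,\omega)\quad\text{for every }i.\tag{4}$$

*Step 4: atoms given ω.* Define the Borel function

$$\psi(\tau,\omega)=\pi\{\tau':\ X(\tau',\omega)=X(\tau,\omega)\}.$$

Fix ω and apply Claim 1 to the maps α_{i,h}(·,ω). There is a countable set that contains X(τ,ω) for almost every τ∉K satisfying (4) for some h. The points of this set that are not atoms of X(·,ω) are hit with probability zero. Fubini's theorem and Step 3 now give

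$$\psi>0\quad\text{almost surely on }\{\tau\notin K,\ (\tau,X)\in M\}.\tag{5}$$

*Step 5: domination.* Let N be a Borel set with (π⊗P)(N)=0. Draw τ′ from π independently of (τ,ω). The pair (τ,X(τ′,ω)) has distribution π⊗P. Restricting to the event X(τ′,ω)=X(τ,ω),

$$0=\Pr\big((\tau,X(\tau',\omega))\in N\big)\ge\mathbb E\big[1_N(\tau,X(\tau,\omega))\,\psi(\tau,\omega)\big].$$

By (5), μ(N∩M∩{τ∉K})=0. ■

**Proof of Proposition 6.3.** **(a)** Choose shared events E_1,…,E_N whose union has probability at least κ−ε, with maps α^k_i into {0,1}^∞. We may assume that

$$\pi(\alpha^k_1=\dots=\alpha^k_m=c)=0\quad\text{for all }k\text{ and }c.\tag{6}$$

To arrange this, prefix one digit to each map. The digit is 1 for player 1 when her value is an atom of α^k_1, and is 0 in every other case. The new maps satisfy (6) and still agree almost surely on E_k.

Label two actions of each player 0 and 1, and read any other action as 0. Play proceeds in phases, beginning with phase 1. In phase k≤N, each player announces the successive digits of α^k_i(τ_i). After the first date on which the announcements are not unanimous, phase k+1 begins. In phase N+1 all announce 0 forever. Let beliefs be Bayesian.

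The sequence of announcements is a finite string followed either by zeros or by the unanimous digits of one of α^1_i(τ_i),…,α^N_i(τ_i). Given τ_i, the path therefore lies in a countable set. So it is almost surely an atom of $\bar P^{\,i}_{\tau_i}=Q^i_{\tau_i}$, and (KL-T) holds.

Almost surely on ∪E_k, play stays forever in some phase k≤N. A path that does so determines k and the common value of the α^k_i. By (6) it has probability zero. Hence na(g)≥κ−ε.

**(b)** I insert extra dates which make every sequence of announcements equally profitable. Normalize discounted payoffs by 1−δ. Choose ρ>0 so that the closed ball of radius 2ρ about v lies in the convex hull of u(A), and $v_i-\rho>\underline v_i$ for all i. Let L be the diameter of that hull and put θ=(1−δ)/δ. Take δ so close to 1 that

$$\theta L\le\rho/2,\qquad\theta L^2\le\rho^2/2,\qquad(1-\delta)\max_au_i(a)+\delta\underline v_i<v_i-\rho\ \text{ for all }i.\tag{7}$$

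A public promise w starts at v. After the profile a it becomes w′=w+θ(w−u(a)), so that w=(1−δ)u(a)+δw′. Write x=w−v.

If |x|≤ρ/2, the date is an *announcement date*. Any action is permitted, and the players take the next step of the procedure in (a). By (7), |w′−v|≤ρ.

If ρ/2<|x|≤ρ, the players must play the first profile a that maximizes ⟨u(a)−v,x⟩. The maximum is at least 2ρ|x|. Hence ⟨x,w−u(a)⟩≤|x|²−2ρ|x|≤−ρ²/2, and

$$|w'-v|^2\le|x|^2-\theta\rho^2+\theta^2L^2\le|x|^2-\theta\rho^2/2.$$

The first player to depart from a required profile is held to $\underline v_i$ forever by a pure action profile of the others. If several depart at once, the one with the lowest index is punished.

Along any path with no such departure, w stays within ρ of v and there are infinitely many announcement dates. Since w is bounded, it equals the continuation payoff. So every such path pays v. By (7), a unilateral departure yields less than the current promise. Each type's strategy is therefore optimal against every vector of the others' types, and so against her belief.

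The equilibrium path and its sequence of announcements determine each other. So the arguments in (a) for (KL-T) and for na(g) apply unchanged. ■

**Proof of Proposition 6.4.** **(a)** Suppose (KL-T) holds. Integrating over the others' types given τ_i yields (GGH), and Proposition 6.1 yields domination.

Conversely, let p(τ,z) be a density of μ with respect to π⊗P. Then p_i(τ_i,z)=∫p(τ,z)π(dτ|τ_i) is a density of $\bar P^{\,i}_{\tau_i}$ with respect to P. The event {p_i(τ_i,z)=0} is μ-null. So for almost every τ, the measure P_τ is absolutely continuous with respect to P and is carried by {z: p_i(τ_i,z)>0}. Hence $P_\tau\ll\bar P^{\,i}_{\tau_i}$, and (GGH) gives (KL-T).

**(b)** Take increasing sequences of finite partitions that generate the Borel sets of the T_i. Under π⊗P, the conditional expectations of p given z and the vector of cells converge to p in L¹. On each non-null vector c of cells, this conditional expectation is the density of R_c=∫P_τπ(dτ|c). Convergence in L¹ is the assertion. ■

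**Proof of Proposition 6.5.** **(a)** Countability of play is common to equivalent games. In a game with countable play, almost every P_τ is purely atomic, so P_τ({z})>0 μ-almost surely. Fix i and put

$$x_n=f(\tau)(z(n))(z_{n+1}),\quad y_n=f_i(\tau_i)(z(n))(z_{i,n+1}),\quad w_n=b_i(\tau_i)(z(n))(z_{-i,n+1}).$$

Almost surely ∏x_n>0, and x_n≤y_n≤1. So ∏y_n>0, and the tail products of the x_n and of the y_n tend to 1.

Player i gives the realized path probability ∏y_nw_n. At date N she gives its continuation probability ∏_{n≥N}y_nw_n, while the true probability of that continuation tends to 1. The three properties are therefore equivalent to the following conditions, each required almost surely and for every i:

$$\text{(KL-T):}\ \prod_{n\ge0}w_n>0;\qquad\text{merging:}\ \lim_{N\to\infty}\prod_{n\ge N}w_n=1;\qquad\text{prediction:}\ w_n\to1.$$

These conditions depend only on the functions b_i and on the distributions of (τ_i,z). A refinement changes neither.

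**(b)** An equivalent game has the same nonatomic mass and, by Proposition 5.3, the same κ. If it is comprehensive, Proposition 6.2(a) shows that it violates prediction, and hence merging and (KL-T). The last assertion of the proposition follows because every game has a comprehensive refinement. ■
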